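\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\HH}{\mathcal H}
\newcommand{\CC}{\mathcal C}
\newcommand{\reach}[1]{\xrightarrow{\,#1\,}}

\begin{document}
\title[Global controllability of the Cahn-Hilliard-Burgers' equation]{Small-time global controllability of the Cahn-Hilliard-Burgers' equation to steady states of large concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35K55, 35Q35, 93B05, 93C20}
\keywords{Global controllability, minimal time, return method, Cole-Hopf transformation}

\begin{abstract}
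A localized force cannot stop an arbitrary solution of the viscous Burgers' equation in a short time. We ask whether a localized source of concentration can, and we prove that it can. The model is the one-dimensional Cahn-Hilliard-Burgers' equation with the quartic potential, an arbitrary stationary force in $L^2$, and one interior control in the concentration equation. For every $T>0$, every initial state of finite energy can be driven exactly, at time $T$, to any steady state with constant concentration $\bar\phi$, provided that $|\bar\phi|$ exceeds a threshold. The threshold depends on $T$ but not on the initial state. The velocity can also be driven close to any prescribed profile, again with a large final concentration. The reason is that, at large concentration, the localized source induces a capillary force on the whole interval. We also prove that large concentrations cannot be avoided along the way: under a fixed bound on the concentration, a prescribed change of the velocity away from the control region takes a positive time, however large the control is.
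\end{abstract}
\maketitle

\section{Introduction}

The Cahn-Hilliard-Navier-Stokes system \cite{HH} describes a binary mixture in which the fluid carries the concentration and the concentration pushes back through a capillary force. Bag, Dharmatti, Majumdar and Mitra \cite{BDMM} studied the controllability of its one-dimensional version, the Cahn-Hilliard-Burgers' equation. In $Q_T=(0,T)\times(0,1)$ it reads
\begin{equation}\label{CHB}
\begin{cases}
u_t-\gamma u_{xx}+uu_x=\mu\phi_x+f_s,\qquad \mu=-\phi_{xx}+F'(\phi),&\text{in }Q_T,\\
\phi_t+u\phi_x=\mu_{xx}+\chi_{\OO}h,&\text{in }Q_T,\\
u=\phi_x=\phi_{xxx}=0,&\text{at }x=0,1,\\
u(0)=u_0,\quad\phi(0)=\phi_0,&\text{in }(0,1).
\end{cases}
\end{equation}
Here $u$ is the velocity, $\phi$ the concentration and $F(r)=(r^2-1)^2$. Throughout the article we fix a viscosity $\gamma>0$, a force $f_s\in L^2(0,1)$ of any size, and a non-empty open set $\OO\subset(0,1)$ on which the control $h$ acts. The system is globally well posed in the energy space
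\[X=L^2(0,1)\times H^1(0,1).\]
The steady states with constant concentration are the pairs $(\bar u,\bar\phi)$, where $\bar\phi\in\mathbb R$ and $\bar u$ is the unique solution of
\begin{equation}\label{steady}
-\gamma\bar u''+\bar u\bar u'=f_s,\qquad \bar u(0)=\bar u(1)=0.
\end{equation}
Both facts are proved in Section~\ref{sec:wp}. By \cite[Theorem 1.4]{BDMM}, if $f_s$ is small and $\bar\phi\notin\{0,\pm1\}$, then data close to $(\bar u,\bar\phi)$ can be driven to this state in any time.

For large data one might expect a waiting time. The control reaches the fluid only indirectly, and even a control force acting directly on part of the fluid needs a positive time to stop a Burgers flow \cite{FG}. This leads to our question.

\begin{quote}
\emph{Can a localized source of concentration stop the fluid in a time in which no localized force can?}
\end{quote}

The answer is yes. Our first result shows that the time can be arbitrarily short.

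\begin{theorem}\label{thm:exact}
For every $T>0$ there exists $M_0=M_0(T,\OO,\gamma,f_s)$ with the following property. For every constant $\bar\phi$ with $|\bar\phi|\ge M_0$ and every $(u_0,\phi_0)\in X$, there exists $h\in L^2(0,T;L^2(\OO))$ such that the solution of \eqref{CHB} satisfies
\[(u(T),\phi(T))=(\bar u,\bar\phi).\]
\end{theorem}

In particular, if $f_s=0$, any flow can be brought exactly to rest at time $T$, and it stays at rest without further control. Other velocity profiles can be reached approximately.

\begin{theorem}\label{thm:approx}
Let $T>0$, $u_1\in L^2(0,1)$ and $\eps>0$. There exists $M_1$ such that, for every constant $\bar\phi$ with $|\bar\phi|\ge M_1$ and every $(u_0,\phi_0)\in X$, some $h\in L^2(0,T;L^2(\OO))$ gives
\[\|u(T)-u_1\|_{L^2}+\|\phi(T)-\bar\phi\|_{H^1}<\eps.\]
\end{theorem}

These controls take $\phi$ far outside the physical range $[-1,1]$. Our third result shows that every fast control must do so.

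\begin{theorem}\label{thm:obstruction}
Let $I\subset(0,1)$ be an open interval disjoint from $\OO$, and let $u_0,u_1\in L^2(0,1)$ satisfy $u_0\neq u_1$ in $L^2(I)$. There exist $c,\eps>0$, depending only on $I,u_0,u_1,\gamma,f_s$, such that for all $T>0$, $\phi_0\in H^1(0,1)$ and $h\in L^2(0,T;L^2(\OO))$,
\[\|u(T)-u_1\|_{L^2}<\eps\quad\Longrightarrow\quad 1+\|\phi\|_{L^\infty((0,T)\times I)}\ge c\,T^{-1/18}.\]
This remains true if any force in $L^1(0,T;L^2(0,1))$ that vanishes on $(0,T)\times I$ is added to the velocity equation.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:obstruction} says that $\phi$ has to become large at some time. It does not say that $\phi$ has to be large at time $T$. We do not decide whether a \emph{fixed} steady state can be reached from all data in arbitrarily small time; see Section~\ref{sec:remarks}.
\end{remark}

A formal computation explains the mechanism. Suppose that $\phi$ is close to a large level $m(t)$. The diffusivity $F''(m)\approx12m^2$ is then so large that the control can vary this level on the whole interval. Between $x=0$ and $\OO$ the second equation gives $\mu_x\approx m'x$, and hence
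\[\mu\phi_x\approx\frac{F'(m)}{F''(m)}\,\mu_x\approx\frac{mm'}{3}\,x.\]
The fluid therefore feels a force $p(t)x$ that extends up to the wall and whose amplitude $p$ we can choose. With this force we squeeze the fluid against the walls, fill the interval with fluid prepared inside $\OO$, and then stop the compression.

The proof has four steps. First, short bursts of concentration imitate a localized force. Second, a strong flow out of $\OO$ flushes the initial state away and installs any constant concentration. Third, we justify the computation above and control the limit equation. Finally, the state is brought within $e^{-c\bar\phi^2}$ of the target, and we prove local exact controllability in a ball of the larger radius $e^{-C|\bar\phi|^{4/3}}$.

We now describe related work. To our knowledge, \cite{BDMM} is the only earlier controllability result for \eqref{CHB}. It builds on the Carleman estimate of Guzm\'an \cite{Guz} for the Cahn-Hilliard equation. For Burgers' equation, small-time global null controllability fails with an interior control \cite{FG} and with two boundary controls \cite{GI}. It was recovered by Chapouly \cite{Cha} and Marbach \cite{Mar}, who supplement two boundary controls, respectively one, with a force acting uniformly on the whole interval; see \cite{Rob} for other fluxes. For the Cahn-Hilliard-Navier-Stokes system on the three-dimensional torus, global approximate controllability is proved in \cite{HMW} with controls acting on a few Fourier modes of both equations. Roy and Takahashi \cite{RT} control a liquid crystal flow through its director alone, for data near an equilibrium.

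Several of our tools are borrowed. Flushing is an instance of Coron's return method \cite{Cor}. Generating forces from nonlinear terms, and the change of unknown in Section~\ref{sec:force}, come from the Agrachev-Sarychev method \cite{AS,Shi}. The Cole-Hopf transformation is used for control in \cite{GI,Mar}. In the Cole-Hopf variable the force $p(t)x$ is a quadratic potential, and producing dilations from such a potential is known for bilinear Schr\"odinger equations \cite{BP}. The local step is a time iteration in the spirit of \cite{LTT,Mar2}.

The new point is that the coupling itself supplies a force acting everywhere, whereas \cite{Cha,Mar} assume that such a force is available. The estimates for the coupled system in Sections~\ref{sec:flush} and~\ref{sec:obs}, where the velocity is not uniformly bounded, also appear to be new.

The plan is the following. Section~\ref{sec:wp} treats well-posedness. Sections~\ref{sec:force} to~\ref{sec:local} carry out the four steps, and Theorems~\ref{thm:exact} and~\ref{thm:approx} are proved in Section~\ref{sec:global}. Section~\ref{sec:obs} proves Theorem~\ref{thm:obstruction}, and Section~\ref{sec:remarks} lists open problems. Two linear controllability results are derived in the appendix.

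\section{Well-posedness and the Cole-Hopf transformation}\label{sec:wp}

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(0,1)$ and $L^\infty(0,1)$, and $L^pE$ for $L^p(0,T;E)$. Fix an interval $\omega=(x_0-r,x_0+r)$ with closure in $\OO$. Put $\omega_0=(x_0-r/2,x_0+r/2)$ and fix $\vartheta\in C_c^\infty(\omega;[0,1])$ equal to $1$ on $\omega_0$. Functions on $\omega$ are extended by zero. Constants may always depend on $\gamma$ and $f_s$ and, except in Section~\ref{sec:obs}, on $\omega$.

We have $\mu\phi_x=V(\phi)_x$ with $V(\phi)=F(\phi)-\frac12\phi_x^2$. We shall use the system with an additional force $k$,
\begin{equation}\label{ext}
\begin{cases}
u_t-\gamma u_{xx}+uu_x=V(\phi)_x+f_s+k,\\
\phi_t+u\phi_x+\phi_{xxxx}=F'(\phi)_{xx}+h,
\end{cases}
\end{equation}
with the boundary conditions of \eqref{CHB}. Solutions $y=(u,\phi)$ are taken in
\[Y_T=\big(C([0,T];L^2)\cap L^2H^1_0\big)\times\big(C([0,T];H^1)\cap L^2H^3_N\big),\]
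where $H^3_N=\{\varphi\in H^3:\varphi'(0)=\varphi'(1)=0\}$. The second equation holds in $L^2(H^1)'$, with $\langle\phi_{xxxx},\eta\rangle=-\int\phi_{xxx}\eta_x$.

\begin{proposition}\label{prop:wp}
For $y_0\in X$, $k\in L^1L^2$ and $h\in L^2L^2$, system \eqref{ext} has a unique solution $y=\mathcal S(y_0,k,h)\in Y_T$ with $y(0)=y_0$. The map $\mathcal S$ is Lipschitz on bounded sets, uniformly for bounded $T$. A solution also exists if $h$ is replaced by $h-\kappa(t)\chi_\omega\phi$ with $\kappa\in L^\infty(0,T)$.
\end{proposition}

\begin{proof}
Let first $T\le1$. The inverse of $(\partial_t-\gamma\partial_x^2,\partial_t+\partial_x^4)$ is bounded from $X\times L^1L^2\times L^2L^2$ to $Y_T$, uniformly in $T$. By interpolation,
\begin{equation}\label{emb}
\|u\|_{L^4L^\infty}+\|\phi\|_{L^\infty L^\infty}+\|\phi_x\|_{L^8L^\infty}+\|\phi_{xx}\|_{L^4L^2}\le C\|y\|_{Y_T}.
\end{equation}
Hence $uu_x$ and $V(\phi)_x$ are bounded polynomial maps from $Y_T$ to $L^{4/3}L^2$. The same is true of $u\phi_x$, $F'(\phi)_{xx}$ and $\kappa\chi_\omega\phi$, with values in $L^4L^2$. Passing to $L^1L^2$ and $L^2L^2$ gains a factor $T^{1/4}$. The contraction principle gives existence, uniqueness and Lipschitz dependence, for a time depending only on a bound for the data.

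Put $E=\int(\frac12u^2+\frac12\phi_x^2+F(\phi))$. Testing the equations with $u$ and $\mu$ gives
\[E'+\gamma\|u_x\|^2+\|\mu_x\|^2=\int(f_s+k)u+\int\mu\,(h-\kappa\chi_\omega\phi).\]
We have $\|\mu\|\le\|\mu_x\|+C(1+E)^{3/4}$ and $\|\phi\|\le C(1+E)^{1/4}$. Therefore $E'\le C(1+\|k\|+\|h\|^2)(1+E)$, and finitely many local steps cover any given time interval.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $y=\mathcal S(y_0,k,h)\in Y_T$ and $0<T_n\le T$. Let $\mathcal R_n:Y_{T_n}\to L^1(0,T_n;L^2)$ be maps whose supremum and Lipschitz constant on $\{\|\cdot\|_{Y_{T_n}}\le R\}$ tend to zero, for every $R$. Then for large $n$ there exists $y_n=\mathcal S(y_0,k+\mathcal R_n(y_n),h)$, and $\|y_n-y\|_{Y_{T_n}}\to0$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:wp}, for large $n$ the map $z\mapsto\mathcal S(y_0,k+\mathcal R_n(z),h)$ is a contraction of the closed unit ball centered at $y$. Its image lies within $o(1)$ of $y$.
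\end{proof}

If $u$ solves Burgers' equation with Dirichlet conditions and force $P_x$, where $P\in L^2L^\infty$, then $u=W_x$ with $W\in L^2H^2\cap H^1L^2$ and
\begin{equation}\label{HJ}
W_t-\gamma W_{xx}+\tfrac12W_x^2=P,\qquad W_x=0\ \text{ at }x=0,1.
\end{equation}
The Cole-Hopf transform $Z=e^{-W/2\gamma}$ solves the linear equation $Z_t=\gamma Z_{xx}-PZ/(2\gamma)$. Conversely, $u=\CC(Z):=-2\gamma Z_x/Z$. By the maximum principle for $Z$, two solutions of \eqref{HJ} satisfy
\begin{equation}\label{comp}
\|W(t)-\widetilde W(t)\|_\infty\le\|W(0)-\widetilde W(0)\|_\infty+\int_0^t\|P-\widetilde P\|_\infty.
\end{equation}

Let $G$ be the primitive of $f_s$ for which the Neumann operator $\HH=-\gamma\partial_x^2+G/(2\gamma)$ has lowest eigenvalue $0$. Let $\bar Z>0$ be a corresponding eigenfunction. Solutions of \eqref{steady} correspond to positive eigenfunctions of $\HH$, so $\bar u=\CC(\bar Z)\in H^2\cap H^1_0$ is the only one.

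When $k=h=0$, a constant concentration stays constant. The velocity then follows the Burgers flow $B_t$ with force $f_s$, which is given by $B_t\,\CC(Z)=\CC(e^{-t\HH}Z)$. For $t>0$ the operator $e^{-t\HH}$ is bounded from $L^2$ to $H^3_N$, and it maps any non-zero $Z_*\ge0$ to a function positive on $[0,1]$. Thus, for positive functions $Z_n\in H^1$,
\begin{equation}\label{smooth}
Z_n\to Z_*\ne0\ \text{ in }L^2\quad\Longrightarrow\quad B_t\,\CC(Z_n)\to\CC(e^{-t\HH}Z_*)\ \text{ in }L^2.
\end{equation}

\section{Generation of a localized force}\label{sec:force}

For $y_0,y_1\in X$ and $\tau\ge0$, we write $y_0\reach{\tau}y_1$ if the following holds. For every $\eps>0$ there exist $t\in[0,\tau+\eps)$ and $h\in L^2((0,t)\times\omega)$ such that the solution of \eqref{CHB} starting from $y_0$ satisfies $\|y(t)-y_1\|_X<\eps$. The set of such $y_1$ is closed. By Proposition~\ref{prop:wp}, the relations $y_0\reach{\tau}y_1$ and $y_1\reach{\tau'}y_2$ imply $y_0\reach{\tau+\tau'}y_2$.

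We shall change the unknown as follows. For a smooth function $\zeta(t,x)$ with compact $x$-support in $\omega$, put
\[\mathcal E(\zeta,v)=\gamma\zeta_{xxx}-\zeta_x\zeta_{xx}-(v\zeta_x)_x.\]
If $(v,\varphi)$ solves \eqref{ext} with force $k+\mathcal E(\zeta,v)$ and source $h$, then
\begin{equation}\label{shift}
(v+\zeta_x,\varphi)\ \text{ solves \eqref{ext} with force }k+\zeta_{tx}\text{ and source }h+\zeta_x\varphi_x.
\end{equation}

\begin{lemma}\label{lem:kick}
For all $(u_0,\phi_0)\in X$ and $\beta\in H^1_0(\omega)$, we have $(u_0,\phi_0)\reach{0}(u_0+\beta',\phi_0)$.
\end{lemma}

\begin{proof}
By density we may take $\beta\in C_c^\infty(\omega)$. Choose $\theta_0\in C_c^\infty(\omega)$ equal to $1$ on the support of $\beta$, and $L>\|\beta\|_\infty$. Then $\beta=L\theta_0^4-(\theta_0^2\sqrt{L-\beta})^2$. It is therefore enough to treat $\beta=\frac9{64}\theta^4$ and $\beta=-\frac18\theta^2$ with $\theta\in C_c^\infty(\omega)$.

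For small $\delta>0$, let $(A,N)=(\delta^{-1/4},1)$ in the first case and $(A,N)=(\delta^{-3/14},\delta^{-2/7})$ in the second. On $[0,\delta]$ define
\[b(t,x)=A\,\theta(x)\sin\frac{\pi t}{\delta}\,\sin\Big(Nx+\frac{4\pi t}\delta\Big),\qquad\zeta(t)=\int_0^t\big(b^4-\tfrac12b_x^2\big).\]
The burst $b$ vanishes at $t=0$ and $t=\delta$. In $\zeta(\delta)$ all terms containing the phase $Nx$ integrate to zero, so
\[\zeta(\delta)=\delta\Big(\tfrac9{64}A^4\theta^4-\tfrac18A^2\big(N^2\theta^2+\theta'^2\big)\Big)\longrightarrow\beta\quad\text{in }H^1\text{ as }\delta\to0.\]
Moreover $\|\partial_x^j\zeta(t)\|_\infty\le CN^j$ for $j\le3$. We have $V(\varphi+b)=V(\varphi)+\zeta_t+R(\varphi)$, where
\[R(\varphi)=F'(\varphi)b+\tfrac12F''(\varphi)b^2+4\varphi b^3-\varphi_xb_x.\]
Consider $\mathcal R_\delta(v,\varphi)=R(\varphi)_x+\mathcal E(\zeta,v)$ as a map from $Y_\delta$ to $L^1(0,\delta;L^2)$. By \eqref{emb}, its supremum and Lipschitz constant on a ball are at most
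\[C\big(\delta A^3N+\delta AN^2+\delta^{3/4}AN+\delta N^3+\delta^{1/2}N\big)\le C\delta^{1/14}.\]
Lemma~\ref{lem:pert} gives a solution $(v,\varphi)$ of \eqref{ext} starting from $(u_0,\phi_0)$, with force $\mathcal R_\delta(v,\varphi)$ and zero source, such that $(v,\varphi)(\delta)\to(u_0,\phi_0)$. By \eqref{shift}, the pair $(u,\phi)=(v+\zeta_x,\varphi+b)$ solves \eqref{CHB} with
\[h=b_t+b_{xxxx}+ub_x+\zeta_x\varphi_x-\big(F'(\varphi+b)-F'(\varphi)\big)_{xx}\in L^2((0,\delta)\times\omega).\]
It starts from $(u_0,\phi_0)$, and its value at time $\delta$ tends to $(u_0+\beta',\phi_0)$.
\end{proof}

\begin{proposition}\label{prop:force}
Let $y$ solve \eqref{ext} on $[0,\tau]$ with $h\in L^2((0,\tau)\times\omega)$ and $k=g_x$, where $g\in L^2(0,\tau;H^1_0(\omega))$. Then $y(0)\reach{\tau}y(\tau)$.
\end{proposition}

\begin{proof}
By density we may take $g\in C_c^\infty((0,\tau)\times\omega)$. Let $t_j=j\tau/n$ and $\zeta_n(t)=-\int_{t_j}^tg$ on $[t_j,t_{j+1})$. Then $\zeta_n\to0$ in $L^\infty C^3$. Lemma~\ref{lem:pert} gives solutions $(v_n,\varphi_n)\to y$ starting from $y(0)$, with force $g_x+\mathcal E(\zeta_n,v_n)$ and source $h$.

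By \eqref{shift}, the pair $(v_n+\zeta_{n,x},\varphi_n)$ solves \eqref{CHB} on each interval $(t_j,t_{j+1})$, with a control supported in $\omega$. Its jumps at the times $t_{j+1}$ are of the kind allowed by Lemma~\ref{lem:kick}. Hence $y(0)\reach{\tau}(v_n,\varphi_n)(\tau)$, and we let $n\to\infty$.
\end{proof}

\section{Flushing of the initial state}\label{sec:flush}

In this section we reach any constant concentration, together with a velocity that depends neither on this constant nor on the initial state.

\begin{proposition}\label{prop:flush}
Let $\tau\in(0,1]$ and $u^\flat=\CC(e^{-\tau\HH}\vartheta)\in H^2\cap H^1_0$. Then $y_0\reach{3\tau}(u^\flat,m)$ for every $y_0=(u_0,\phi_0)\in X$ and every $m\in\mathbb R$.
\end{proposition}

\begin{proof}
Let $\eps>0$ be small and write $s=t+\eps\le2$. The constants below may depend on $y_0$, $m$ and $\tau$, but not on $\eps$.

\smallskip\noindent\textbf{Step 1. The reference flow.} Put
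\[Q=\frac{(x-x_0)^2}{2s}-\frac{r^2}{2\eps}+\gamma\log\frac s\eps,\qquad\widehat W=\min\{0,Q\},\qquad\hat u=\widehat W_x=\frac{x-x_0}s\,\chi_{\{Q<0\}}.\]
Then $\widehat W(0)\in H^1_0(\omega)$, and $\widehat W_t+\frac12\hat u^2=\frac\gamma s\chi_{\{Q<0\}}$ almost everywhere. If $s\ge2\eps/r^2$, then $Q<0$ on all of $[0,1]$. Extend $\hat u(t)$ by zero outside $(0,1)$. All its jumps are downward, so in the sense of measures on $\mathbb R$
\begin{equation}\label{TV}
\hat u_x\le s^{-1}\chi_{(0,1)},\qquad|\hat u_x|(\mathbb R)\le2/s.
\end{equation}
The function
\[Z^\eps=1+\sqrt{\eps/s}\;e^{r^2/4\gamma\eps}\sum_{z\in\pm x_0+2\mathbb Z}e^{-(x-z)^2/4\gamma s}\]
solves $Z_t=\gamma Z_{xx}$ with Neumann conditions. For $x\in[0,1]$ the sum is at most $C$ times its term $z=x_0$. Thus $W^\eps=-2\gamma\log Z^\eps$ solves \eqref{HJ} with $P=0$, and $|W^\eps-\widehat W|\le C$.

\smallskip\noindent\textbf{Step 2. Estimate of the velocity.} Let $(u,\phi)$ solve \eqref{CHB} on $[0,\tau]$ with initial state $(u_0+\hat u(0),\phi_0)$ and control
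\[h=-s^{-1}\chi_\omega\psi,\qquad\psi=\phi-m.\]
By Lemma~\ref{lem:kick}, $y_0\reach0(u,\phi)(0)$. Let $[0,\tau_\eps]$ be the largest subinterval of $[0,\tau]$ on which
\[J(t):=\int_0^t\big(\|\psi\|_\infty^4+\|\psi_x\|_\infty^2\big)\le1.\]
We work on this interval. Write $u=W_x$, where $W$ solves \eqref{HJ} with $P=G+V(\phi)$ and $W(0)=\int_0^xu_0+\widehat W(0)$. Since $\int_0^{\tau_\eps}\|P\|_\infty\le C$, comparison with $W^\eps$ through \eqref{comp} shows that $D=W-\widehat W$ satisfies $|D|\le C$. With $w=u-\hat u=D_x$, we have
\[\tfrac12w^2\le-D_t-\hat uD_x+\gamma u_x+P.\]
Here $\int u_x=0$, and $|\int\hat uD_x|\le C/s$ by \eqref{TV}. Therefore
\begin{equation}\label{west}
\int_{t_1}^{t_2}\|w\|^2\le C\Big(1+\log\frac{t_2+\eps}{t_1+\eps}\Big),\qquad0\le t_1\le t_2\le\tau_\eps.
\end{equation}

\smallskip\noindent\textbf{Step 3. Estimate of the concentration.} Let $\rho_0=e^{-(x-x_0)^2/r^2}$, so that
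\begin{equation}\label{rho}
\big((x-x_0)\rho_0\big)'-2\chi_\omega\rho_0\le-\rho_0.
\end{equation}
We correct this weight near the walls. With $d=\sqrt{s/2}$, set $\rho=\rho_0+\rho_1$, where
\[\rho_1=\frac d3\Big[|\rho_0'(0)|\Big(1-\frac xd\Big)_+^3+|\rho_0'(1)|\Big(1-\frac{1-x}d\Big)_+^3\Big].\]
Then $\rho_x=0$ at $x=0,1$. Also $c\le\rho\le C$, $|\rho_x|\le C$, and
\[\|\rho_t\|_{L^1}+s^{-1}\|\rho_1\|_{W^{1,1}}+\|\rho_{xx}\|^2\le Cs^{-1/2}.\]
Let $e(t)=\int\rho\psi^2$, and test the concentration equation with $2\rho\psi$. For $s\ge2\eps/r^2$, \eqref{TV} and \eqref{rho} give
\[\int\rho_t\psi^2-2\int\rho\hat u\psi\psi_x+2\int\rho h\psi\le-\frac es+Cs^{-1/2}\|\psi\|_\infty^2.\]
For smaller $s$ the same holds with $Ce/s$ in place of $-e/s$. Since $(\rho\psi)_x$ vanishes at the walls and $F''(\phi)=12\phi^2-4$, the remaining terms are
\begin{align*}
-2\int\psi_{xx}(\rho\psi)_{xx}&\le-c\|\psi_{xx}\|^2+C\|\psi_x\|^2+Cs^{-1/2}\|\psi\|_\infty^2,\\
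-2\int F''(\phi)\psi_x(\rho\psi)_x&\le C\|\psi_x\|^2+C(1+\|\psi\|_\infty^2)\|\psi\|^2,\\
-2\int\rho w\psi\psi_x&\le C\|w\|\,\|\psi\|\,\|\psi_x\|_\infty.
\end{align*}
We use $\|\psi_x\|^2\le\|\psi\|\|\psi_{xx}\|$, Young's inequality and
\begin{equation}\label{GN}
\|\psi\|_\infty\le C\|\psi\|^{3/4}\|\psi\|_{H^2}^{1/4},\qquad\|\psi_x\|_\infty\le C\|\psi\|^{1/4}\|\psi\|_{H^2}^{3/4}.
\end{equation}
The result is
\[e'+c\|\psi\|_{H^2}^2\le\Big(\lambda-\frac1s\Big)e,\qquad\lambda=C\big(s^{-1}\chi_{\{s<2\eps/r^2\}}+s^{-2/3}+\|\psi\|_\infty^2+\|w\|^{8/5}\big).\]
By \eqref{west}, H\"older's inequality and $J\le1$,
\[\int_0^t\lambda\le C+C\Big(1+\log\frac s\eps\Big)^{4/5}\le C+\frac12\log\frac s\eps.\]
So the integrating factor $\exp\int_0^t(s^{-1}-\lambda)$ is at least $c\sqrt{s/\eps}$, and
\begin{equation}\label{decay}
\sqrt{\frac{t+\eps}\eps}\,\|\psi(t)\|^2+\int_0^t\sqrt{\frac{t'+\eps}\eps}\,\|\psi(t')\|_{H^2}^2\,dt'\le C.
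\end{equation}
In particular $\psi$ is bounded in $L^\infty L^2\cap L^2H^2$, and $\int_0^{\tau_\eps}\|\psi\|^2\le C\sqrt\eps$. By \eqref{GN}, $J(\tau_\eps)\le C\eps^{1/8}$. Hence $\tau_\eps=\tau$ for small $\eps$.

\smallskip\noindent\textbf{Step 4. Conclusion.} By \eqref{west} and \eqref{decay}, there exists $t_\eps\in[\tau/2,\tau]$ with
\[\|u(t_\eps)\|^2+\eps^{-1/2}\|\psi(t_\eps)\|_{H^2}^2\le C.\]
From $t_\eps$ on, let the system evolve freely for a time $\tau$. By Proposition~\ref{prop:wp}, it ends within $o(1)$ of $(B_\tau u(t_\eps),m)$. Along a subsequence the primitives $\int_0^xu(t_\eps)$ converge uniformly. By \eqref{smooth} we get $y_0\reach{2\tau}(\CC(Z_*),m)$ for some positive $Z_*\in H^1$.

Now apply Lemma~\ref{lem:kick} with $\beta=-2\gamma\log(1+n\vartheta/Z_*)$. It changes the velocity to $\CC(Z_*+n\vartheta)=\CC(\vartheta+Z_*/n)$. After a further free evolution of length $\tau$, this velocity tends to $u^\flat$ as $n\to\infty$, again by \eqref{smooth}.
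\end{proof}

\section{The regime of large concentration}\label{sec:large}

Fix $\Theta\in C^\infty([0,1])$ with $\Theta=x^2/2$ on $[0,x_0-r/2]$ and $\Theta=(1-x)^2/2$ on $[x_0+r/2,1]$. Then $1-\Theta''$ and $\frac12\Theta'^2-\Theta$ belong to $C_c^\infty(\omega)$. The limit equation for the velocity is
\begin{equation}\label{limit}
v_t-\gamma v_{xx}+vv_x=f_s+p(t)\Theta'(x)+g_x,\qquad v=0\ \text{ at }x=0,1,
\end{equation}
with controls $p$ and $g\in L^2H^1_0(\omega)$. It is well posed by Proposition~\ref{prop:wp}, applied with constant $\phi$.

We need a stability estimate. Let $v$ and $\tilde v$ solve Burgers' equation with Dirichlet conditions, the same initial state, and forces that differ by $k$. In the energy identity for $d=\tilde v-v$, the convective term is $\frac12\int v_xd^2=-\int vdd_x$. Gronwall's lemma gives
\begin{equation}\label{stab}
\|\tilde v-v\|_{L^\infty L^2}\le\exp\big(C\min\{\|v_x\|_{L^1L^\infty},\|v\|_{L^2L^\infty}^2\}\big)\|k\|_{L^1L^2}.
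\end{equation}

\subsection{Controllability of the limit equation}

\begin{proposition}\label{prop:lens}
Let $v_0\in H^2\cap H^1_0$, $v_1\in L^2$ and $\eps,\tau>0$. There exist $\tau'\in(0,\tau]$, $p\in C_c^\infty(0,\tau')$ and $g\in L^2(0,\tau';H^1_0(\omega))$ such that the solution of \eqref{limit} with $v(0)=v_0$ satisfies $\|v(\tau')-v_1\|<\eps$.
\end{proposition}

\begin{proof}
We may assume that $v_1$ is smooth. Let $W_0,W_1$ be primitives of $v_0,v_1$, and let $\Phi_\sigma$ be the flow of $\dot x=\Theta'(x)$ on $[0,1]$. This flow fixes $0$ and $1$. Every other point enters $\overline{\omega_0}$ and stays there. For $\Sigma>0$ put
\[\beta=\vartheta\,(W_1\circ\Phi_{-\Sigma}-W_0),\]
\[W^\Sigma=(W_0+\beta)\circ\Phi_\Sigma=\big((1-\vartheta)W_0\big)\circ\Phi_\Sigma+(\vartheta\circ\Phi_\Sigma)\,W_1.\]
As $\Sigma\to\infty$, the functions $W^\Sigma$ stay bounded and converge to $W_1$ pointwise on $(0,1)$. Choose $t_1\in(0,\tau/2)$ with $\|B_{t_1}v_1-v_1\|<\eps$. By \eqref{smooth} we can fix $\Sigma$ such that $\|B_{t_1}W^\Sigma_x-v_1\|<\eps$. It remains to steer $v_0$ arbitrarily close to $W_x^\Sigma$ in an arbitrarily short time $2\delta$; we then set $p=g=0$ for a time $t_1$.

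Let $\varsigma\in C^\infty([0,1])$ be non-decreasing, equal to $0$ near $0$ and to $1$ near $1$. On $[0,\delta]$ put
\[\widetilde W=W_0+\varsigma(t/\delta)\beta,\qquad p=0,\qquad g=\widetilde W_t.\]
On $[\delta,2\delta]$ put $\sigma(t)=\Sigma\varsigma(t/\delta-1)$, $q=-\sigma'$, $U=(W_0+\beta)\circ\Phi_{\sigma(t)}$, and
\[\widetilde W=q\Theta+U,\qquad p=q'+q^2,\qquad g=q^2\big(\tfrac12\Theta'^2-\Theta\big)+\gamma q(1-\Theta'').\]
Since $U_t+q\Theta'U_x=0$, on the second interval we have
\[\widetilde W_t-\gamma\widetilde W_{xx}+\tfrac12\widetilde W_x^2=p\Theta+g-\gamma q+\big(\tfrac12U_x^2-\gamma U_{xx}\big).\]
The functions $W_0+\varsigma\beta$ and $U$ are bounded in $H^3_N$ independently of $\delta$. Hence $\widetilde W_x$ solves \eqref{limit} on $[0,2\delta]$ up to a force that is bounded in $L^\infty L^2$ independently of $\delta$. It goes from $v_0$ to $W^\Sigma_x$. Also $\|\widetilde W_{xx}\|_{L^1L^\infty}$ is bounded, because $\int|q|=\Sigma$. By \eqref{stab}, $\|v(2\delta)-W_x^\Sigma\|=O(\delta)$.
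\end{proof}

\subsection{Justification of the limit equation}

Let $\tau\in(0,1]$, $p\in C_c^\infty(0,\tau)$ and $|M|\ge2$. Our approximate concentration is
\begin{equation}\label{ansatz}
\phi^*(t,x)=M-\frac3M\int_t^\tau p+\frac{p(t)}{4M^3}\,\Theta(x).
\end{equation}
It satisfies the boundary conditions, $\phi^*(0)$ is constant, and $\phi^*(\tau)=M$.

\begin{proposition}\label{prop:limit}
There exists $c_0>0$ such that for every $K>0$ there exist $C_K$ and $M_K$ with the following property. Let $v$ solve \eqref{limit} on $[0,\tau]$ with
\[\|p\|_{C^1}+\|v\|_{L^\infty L^2}+\|v\|_{L^2H^1}\le K.\]
Let $|M|\ge M_K$ and $\|\psi_0\|_{H^1}\le M^{-4}$. Then $(v(0),\phi^*(0)+\psi_0)\reach\tau(u_1,M+\psi_1)$ for some $(u_1,\psi_1)\in X$ satisfying
\begin{align*}
\|u_1-v(\tau)\|&\le C_K\big(|M|^3\|\psi_0\|_{H^1}+M^{-2}\|p\|_{C^1}\big),\\
\|\psi_1\|_{H^1}&\le e^{-c_0M^2\tau}\|\psi_0\|_{H^1}+C_K|M|^{-5}\|p\|_{C^1}.
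\end{align*}
\end{proposition}

\begin{proof}
Let $(u,\phi)$ solve \eqref{ext} from $(v(0),\phi^*(0)+\psi_0)$, with
\[k=g_x,\qquad h=\frac{3p}M(1-\Theta'')-M^2\chi_\omega\psi,\qquad\psi=\phi-\phi^*.\]
By Proposition~\ref{prop:force} it suffices to prove the estimates for $(u_1,\psi_1)=(u,\psi)(\tau)$. We work on the largest time interval on which $\|u-v\|\le1$ and $\|\psi\|_{H^1}\le1/|M|$. The constants $C$ may depend on $K$.

Let $a=F''(M)=12M^2-4$. By \eqref{ansatz}, $\|F''(\phi^*(t))-a\|_{C^2}\le C$, and
\[\phi^*_t+u\phi_x^*+\phi^*_{xxxx}-F'(\phi^*)_{xx}=\frac{3p}M(1-\Theta'')+O\big(|M|^{-3}\|p\|_{C^1}\big)\quad\text{in }L^2.\]
The function
\[F'(\phi)-F'(\phi^*)-a\psi=(F''(\phi^*)-a)\psi+12\phi^*\psi^2+4\psi^3\]
has $H^2$ norm at most $C\|\psi\|_{H^2}$, since $|M|\,\|\psi\|_{H^1}\le1$. Also $\|u\psi_x\|\le C\|\psi\|_{H^2}$. Therefore
\[\psi_t+\psi_{xxxx}-a\psi_{xx}+M^2\chi_\omega\psi=\mathcal N,\qquad\|\mathcal N\|\le C\|\psi\|_{H^2}+C|M|^{-3}\|p\|_{C^1}.\]
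Test this equation with $\psi-\psi_{xx}$. The fourth order term is non-negative. As $a\ge M^2$, the next two terms give at least
\[\tfrac12M^2\big(\|\psi\|_{L^2(\omega)}^2+\|\psi_x\|^2+\|\psi_{xx}\|^2\big)\ge2c_0M^2\|\psi\|_{H^2}^2,\]
where $c_0$ depends only on $\omega$. For large $|M|$ we deduce
\[\frac d{dt}\|\psi\|_{H^1}^2+2c_0M^2\|\psi\|_{H^2}^2\le CM^{-8}\|p\|_{C^1}^2.\]
This gives the stated bound for $\psi(t)$, with $t$ in place of $\tau$. It also gives $\|\psi\|_{L^2H^2}\le C\nu$, where
\[\nu=\|\psi_0\|_{H^1}+|M|^{-5}\|p\|_{C^1}\le CM^{-4}.\]

Next, $F'(\phi)=4M^3+O(|M|)$ and $\phi_x=p\Theta'/(4M^3)+\psi_x$. Since $V(\phi)_x=F'(\phi)\phi_x-\phi_x\phi_{xx}$, we get
\[\|V(\phi)_x-p\Theta'\|\le C\big(M^{-2}\|p\|_{C^1}+|M|^3\|\psi_x\|+\|\psi\|_{H^2}^2\big).\]
By \eqref{stab}, $\|u-v\|\le C|M|^3\nu\le C/|M|$. For large $|M|$ both working assumptions are thus strictly improved, so the estimates hold on all of $[0,\tau]$.
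\end{proof}

\section{Local controllability with an explicit radius}\label{sec:local}

Let $\mathcal A=-\gamma\partial_x^2+\bar u\partial_x$ with Neumann conditions. Since $\HH(\bar Zz)=\bar Z\mathcal Az$, this operator is self-adjoint and non-negative in $L^2(\bar Z^2dx)$. The following lemma is derived from known estimates in the appendix.

\begin{lemma}\label{lem:linear}
There exists $C$ such that the following statements hold for all $T\in(0,1]$.
\begin{enumerate}
\item For $z_0\in L^2$ there exists $S\in H^1_0(0,T;L^2(\omega))\cap L^2(0,T;H^4_0(\omega))$, of norm at most $e^{C/T}\|z_0\|$, such that the solution of $z_t+\mathcal Az=S$, $z(0)=z_0$, vanishes at time $T$.
\item For $a\ge1$ and $\psi_0\in L^2$ there exists $h\in L^2((0,T)\times\omega)$, of norm at most $e^{C(1/T+a^{2/3})}\|\psi_0\|$, such that the solution of
\[\psi_t+\psi_{xxxx}-a\psi_{xx}+\bar u\psi_x=h,\qquad\psi_x=\psi_{xxx}=0\ \text{ at }x=0,1,\qquad\psi(0)=\psi_0,\]
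vanishes at time $T$.
\end{enumerate}
\end{lemma}

We first record the classical local controllability of Burgers' equation in the form that we need.

\begin{lemma}\label{lem:burgers}
For $\tau\in(0,1]$ there exists $\eps_0>0$ such that any $v_0$ with $\|v_0-\bar u\|\le\eps_0$ is driven to $\bar u$ at time $\tau$ by \eqref{limit}, with $p=0$ and $\|g\|_{L^2H^1_0(\omega)}\le1$.
\end{lemma}

\begin{proof}
Write $v_0=\CC(\bar Z(1+z_0))$ with $\|z_0\|_{H^1}\le C\eps_0$, and take $S$ and $z$ from Lemma~\ref{lem:linear}(1). Then $\|z\|_{L^\infty H^1}\le C_\tau\eps_0$, so $|z|\le1/2$ if $\eps_0$ is small. The function $v=\CC(\bar Z(1+z))$ solves \eqref{limit} with $p=0$ and $g=-2\gamma S/(1+z)$, and this control has norm $O(\eps_0)$.
\end{proof}

The next result is a version of \cite[Theorem 1.4]{BDMM} for an arbitrary force. It keeps track of the dependence of the radius on the concentration.

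\begin{proposition}\label{prop:local}
For $\tau\in(0,1]$ there exists $C_\tau$ with the following property. If $|M|\ge2$ and
\[\|y_0-(\bar u,M)\|_X\le\exp\big(-C_\tau|M|^{4/3}\big),\]
then some $h\in L^2((0,\tau)\times\omega)$ drives \eqref{CHB} from $y_0$ to $(\bar u,M)$ at time $\tau$.
\end{proposition}

\begin{proof}
Let $a=F''(M)$. The difference $(w,\psi)=y-(\bar u,M)$ solves
\begin{equation}\label{diff}
\begin{cases}
w_t-\gamma w_{xx}+(\bar uw)_x=F'(M)\psi_x+N_1,\\
\psi_t+\psi_{xxxx}-a\psi_{xx}+\bar u\psi_x=h+N_2,
\end{cases}
\end{equation}
where
\begin{align*}
N_1&=-ww_x-\psi_x\psi_{xx}+(F'(M+\psi)-F'(M))\psi_x,\\
N_2&=-w\psi_x+(12M\psi^2+4\psi^3)_{xx}.
\end{align*}
Let $T\le1$. The linear part of \eqref{diff} is triangular, and the term containing $a$ has a good sign. By the energy estimates, its solution operator from $X\times L^1L^2\times L^2L^2$ to $Y_T$ has norm at most $C|M|^3$. By \eqref{emb}, the map $(N_1,N_2):Y_T\to L^1L^2\times L^2L^2$ has Lipschitz constant at most $CM^2R$ on the ball of radius $R\le1$.

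\smallskip\noindent\textbf{Step 1. The linear system.} Drop $N_1$ and $N_2$, and let $\delta=\|(w,\psi)(0)\|_X$. On $[0,T/2]$, drive $\psi$ to zero by Lemma~\ref{lem:linear}(2). On $[T/2,T]$, apply Lemma~\ref{lem:linear}(1) to $z_0=\int_0^xw(T/2)$. The pair $(w,\psi)=(z_x,S/F'(M))$ then solves the linear system, with the control $h\in L^2((T/2,T)\times\omega)$ defined by the second equation. It vanishes at time $T$. The control and the $Y_T$ norm of the whole trajectory are at most
\[R=e^{C(1/T+|M|^{4/3})}\delta.\]

\smallskip\noindent\textbf{Step 2. One nonlinear step.} Use the same control in \eqref{diff}. If $|M|^5R$ is small, the contraction principle shows that the solution lies within $C|M|^5R^2$ of the linear trajectory. Consequently there exists $C_1$ such that, with $L(T)=\exp(C_1(1/T+|M|^{4/3}))$,
\[\delta\le L(T)^{-1}\quad\Longrightarrow\quad\|h\|_{L^2L^2}\le L(T)\delta,\qquad\|(w,\psi)(T)\|_X\le L(T)\delta^2.\]

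\smallskip\noindent\textbf{Step 3. Iteration.} Repeat Step 2 on consecutive intervals of lengths $T_n=\frac\tau3(\frac23)^n$, $n\ge0$. These lengths add up to $\tau$. With $A=C_1(3/\tau+|M|^{4/3})$ we have $L(T_n)\le e^{A(3/2)^n}$. If $\delta\le e^{-2A}$, then by induction the norm after $n$ steps is at most $e^{-2A(3/2)^n}$, and the next control has norm at most $e^{-A(3/2)^n}$. The concatenated control belongs to $L^2((0,\tau)\times\omega)$. The corresponding solution is continuous on $[0,\tau]$, so $(w,\psi)(\tau)=0$.
\end{proof}

\section{Global controllability of the nonlinear system}\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $M=\bar\phi$ and $\tau=\min\{T,1\}/10$. Take $u^\flat$ from Proposition~\ref{prop:flush} and $\eps_0$ from Lemma~\ref{lem:burgers}. Choose $\eps>0$ such that $\|v_0-\bar u\|\le2\eps$ implies $\|B_\tau v_0-\bar u\|\le\eps_0/2$. Apply Proposition~\ref{prop:lens} with $v_0=u^\flat$ and $v_1=\bar u$ to obtain $\tau'$, $p$ and $g$. None of these objects depends on $y_0=(u_0,\phi_0)$ or on $M$.

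Define $\phi^*$ by \eqref{ansatz} on $[0,\tau']$. Proposition~\ref{prop:flush} with $m=\phi^*(0)$, followed by Proposition~\ref{prop:limit} with $\psi_0=0$, gives for large $|M|$
\begin{equation}\label{first}
y_0\reach{4\tau}(u^{(1)},M+\psi^{(1)}),\qquad\|u^{(1)}-v_1\|\le2\eps,\qquad\|\psi^{(1)}\|_{H^1}\le M^{-4}.
\end{equation}

We apply Proposition~\ref{prop:limit} twice more, now with $p=0$. In both applications the bound $K$ is independent of $M$ and $y_0$, by Proposition~\ref{prop:wp}. First take $v(t)=B_tu^{(1)}$. For large $|M|$ this leads, within time $\tau$, to a state $(u^{(2)},M+\psi^{(2)})$ with
\[\|u^{(2)}-\bar u\|\le\eps_0,\qquad\|\psi^{(2)}\|_{H^1}\le M^{-4}e^{-c_0M^2\tau}.\]
Then take for $v$ the trajectory from $u^{(2)}$ to $\bar u$ given by Lemma~\ref{lem:burgers}. Altogether, for large $|M|$,
\[y_0\reach{6\tau}y^{(3)},\qquad\|y^{(3)}-(\bar u,M)\|_X\le e^{-c_0M^2\tau}<\exp\big(-C_\tau|M|^{4/3}\big).\]
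Hence some control brings the solution of \eqref{CHB} into the ball of Proposition~\ref{prop:local} before time $7\tau$. From there it is driven to $(\bar u,M)$ before time $8\tau$, and we set $h=0$ afterwards. All the largeness conditions on $|M|$ are independent of $y_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Keep $M=\bar\phi$ and $\tau$ as above. By Theorem~\ref{thm:exact}, for large $|M|$ we reach $(\bar u,M)$ at time $T/2$. The derivation of \eqref{first} is valid for any $v_1\in L^2$ and any accuracy. We apply it to the initial state $(\bar u,M)$, with $v_1=u_1$ and with $\eps/4$ in place of $\eps$. For large $|M|$ it provides a control that steers $(\bar u,M)$ into the $\eps$-neighborhood of $(u_1,M)$ in some time $t<T/2$. We wait at the steady state until time $T-t$ and then use this control.
\end{proof}

\section{A waiting time for bounded concentrations}\label{sec:obs}

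In Theorem~\ref{thm:obstruction} nothing is assumed about the size of $u$ or of $\phi_x$, and the capillary force contains $\phi_x^2$. We bound both quantities by means of the final state.

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Let $K=1+\|\phi\|_{L^\infty((0,T)\times I)}$. We may assume that $T\le1$ and $K^4T\le1$, since otherwise the conclusion holds with $c=1$. Fix $x_1\in I$. On $(0,T)\times I$ we can write $u=W_x$, where
\begin{equation}\label{HJloc}
W_t-\gamma u_x+\tfrac12u^2+\tfrac12\phi_x^2=G+F(\phi),\qquad W(T,x_1)=0.
\end{equation}
Thus $Z=e^{-W/2\gamma}$ satisfies
\begin{equation}\label{Zloc}
Z_t-\gamma Z_{xx}=\Big(b+\frac{\phi_x^2}{4\gamma}\Big)Z,\qquad|b|\le CK^4.
\end{equation}
For $\eps\le1$ we have $|W(T)|\le C$.

The functions $Z_i=\exp(-\frac1{2\gamma}\int_{x_1}^xu_i)$, $i=0,1$, are linearly independent on $I$, and $Z(0)$ is a multiple of $Z_0$. Choose $\zeta_1\in C_c^\infty(I)$ with $\int\zeta_1Z_0=0$ and $\int\zeta_1Z_1=3$. Choose also a non-negative $\zeta_2\in C_c^\infty(I)$ with $\int\zeta_2Z_1=3$. For small $\eps$ we have $\int\zeta_iZ(T)\ge2$ for $i=1,2$.

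Let $t_0\in[0,T)$ be the smallest time such that $\int\zeta_2Z\ge1$ on $[t_0,T]$. Using $\zeta_1$ if $t_0=0$ and $\zeta_2$ otherwise, we get
\begin{equation}\label{gap}
\max_{i=1,2}\int\zeta_i\big(Z(T)-Z(t_0)\big)\ge1.
\end{equation}
Fix intervals $I_1\Subset I_2\Subset I_3\Subset I$ such that $I_1$ contains the supports of $\zeta_1$ and $\zeta_2$.

\smallskip\noindent\textbf{Step 1. Upper bound for $Z$.} Let $e_1>0$ be the first Dirichlet eigenfunction of $I$. Test \eqref{Zloc} with $e_1$. The boundary terms are non-negative, so $\frac d{dt}\int e_1Z\ge-CK^4\int e_1Z$. Integrating up to time $T$ gives
\begin{equation}\label{Zup}
\int_{I_1}Z(t)\le C,\qquad0\le t\le T.
\end{equation}

\smallskip\noindent\textbf{Step 2. Estimate of the velocity.} The function $e^{CK^4t}Z$ is a positive supersolution of the heat equation on $I$, and $\int\zeta_2Z(t_0)\ge1$. The Dirichlet heat kernel of $I$ at time $s\le1$ is at least $e^{-C/s}$ on $I_3\times I_3$. By comparison,
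\[W(t_0+s)\le C/s\quad\text{on }I_3,\qquad0<s\le T-t_0.\]
Take $\eta\in C_c^\infty(I_3;[0,1])$ equal to $1$ on $I_2$. Multiply \eqref{HJloc} by $\eta^2$ and integrate over $(t_0+s,T)\times I$. Since $|2\gamma\eta\eta'u|\le\frac14\eta^2u^2+C$, we obtain
\begin{equation}\label{uloc}
\int_{t_0+s}^T\|u\|_{L^2(I_2)}^2\le\frac Cs.
\end{equation}

\smallskip\noindent\textbf{Step 3. Estimate of the capillary term.} Now take $\eta\in C_c^\infty(I_2;[0,1])$ equal to $1$ on $I_1$, and put $A(t)=\|\eta^2\phi_{xx}\|$. Integration by parts gives $\|\eta\phi_x\|^2\le KA+CK^2$. Testing the concentration equation with $\eta^4\phi$, we find
\begin{align*}
\frac12\frac d{dt}\int\eta^4\phi^2+A^2
&\le CA\big(\|\eta\phi_x\|+K\big)+CK^3\big(A+\|\eta\phi_x\|+K\big)+K\|u\|_{L^2(I_2)}\|\eta\phi_x\|\\
&\le\tfrac12A^2+CK^6+CK^2\|u\|_{L^2(I_2)}^{4/3}.
\end{align*}
Let $J_s=(t_0+s,t_0+2s)\subset(t_0,T)$. By \eqref{uloc}, H\"older's inequality and $K^4s\le1$,
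\[\int_{J_s}A^2\le CK^2s^{-1/3}.\]
The Gagliardo-Nirenberg inequality gives $\|\phi_x\|_{L^\infty(I_1)}^2\le C(K^{2/3}A^{4/3}+K^2)$. Hence
\[\int_{J_s}\|\phi_x\|_{L^\infty(I_1)}^2\le CK^{2/3}s^{1/3}\big(K^2s^{-1/3}\big)^{2/3}+CK^2s\le CK^2s^{1/9}.\]
Summing over $s=2^{-j}(T-t_0)$, $j\ge1$, we get
\[\int_{t_0}^T\|\phi_x\|_{L^\infty(I_1)}^2\le CK^2T^{1/9}.\]

\smallskip\noindent\textbf{Step 4. Conclusion.} Test \eqref{Zloc} with $\zeta_i$ on $(t_0,T)$. By \eqref{gap}, \eqref{Zup} and Step 3,
\[1\le C\big(K^4T+K^2T^{1/9}\big)\le CK^2T^{1/9},\]
where we used $K^4T\le K^2T^{1/2}$. Thus $K\ge cT^{-1/18}$. The equations were used only on $(0,T)\times I$, so a force that vanishes there does not affect the proof.
\end{proof}

\section{Further remarks and open problems}\label{sec:remarks}

\emph{A fixed target concentration:} Can $M_0$ in Theorem~\ref{thm:exact} be taken independent of $T$? One would have to lower the concentration quickly and leave the fluid at rest. Proposition~\ref{prop:flush} lowers the concentration, but it leaves a strong flow behind. Our way of stopping that flow needs a large concentration again.

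\smallskip
\emph{One more scalar control:} The restriction on $\bar\phi$ disappears if a source $h_0(t)$, uniform in space, is also allowed in the concentration equation. Indeed, we can reach $(\bar u,M)$ at time $T/2$ by Theorem~\ref{thm:exact}, and then follow the solution $(\bar u,m(t))$ with $h_0=m'$. With these two controls every $(\bar u,\bar\phi)$, including $\bar\phi=0,\pm1$, is reached from every state of $X$ in any time. No control acts on the fluid.

\smallskip
\emph{Size of the concentration:} We have not estimated $M_0$ in terms of $T$, and we do not expect the exponent $1/18$ to be optimal. The diffusion time at the level $M$ is of order $M^{-2}$. This suggests that concentrations of order $T^{-1/2}$ are needed.

\smallskip
\emph{Singular potentials:} For the logarithmic potential the concentration stays in $[-1,1]$, so our construction is not available. Theorem~\ref{thm:obstruction} suggests a positive waiting time in that case. Its proof, however, uses a bound on $F'(\phi)$ and would have to be modified.

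\appendix
\section{Proof of Lemma~\ref{lem:linear}}

\noindent(1) Let $\xi(t)=e^{-t\mathcal A}\xi_0$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\bar Z^2dx)$. We apply to $\bar Z\xi$ the observability inequality for the Neumann heat equation with a bounded potential \cite{FGGP}. It gives
\[\|\xi(t_2)\|^2\le e^{C/(t_2-t_1)}\int_{t_1}^{t_2}\!\!\int_{\omega_0}\xi^2,\qquad0\le t_1<t_2\le1.\]
Take $\theta_0\in C^\infty([0,1];[0,1])$ equal to $1$ on $[0,1/2]$ and to $0$ near $1$. For $L>0$ put
\[\theta(t)=\theta_0(t/T)e^{-L/t},\qquad|\xi|_*^2=\int_0^T\theta\,\langle\vartheta\xi,\xi\rangle\,dt.\]
Since $\bar u\in H^2$, we have $D(\mathcal A^2)\subset H^4$. Observability on $(2t/3,3t/4)$, followed by parabolic smoothing, yields
\[\|\xi(t)\|_{H^4}+\|\xi_t(t)\|\le e^{(C_2+3L/4)/t}|\xi|_*,\qquad0<t\le T/2,\]
with $C_2$ independent of $L$. Fix $L=4C_2+4$. On $[T/2,T]$ the left-hand side is at most $e^{C/T}|\xi|_*$.

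It follows that the map $\xi\mapsto(\theta\vartheta\xi)(T-\cdot)$, with values in the space of the statement, has norm at most $e^{C/T}$ with respect to $|\cdot|_*$. So does the functional $\xi\mapsto-\langle z_0,\xi(T)\rangle$. Let $\hat\xi$ represent this functional in the completion for $|\cdot|_*$, and let $S$ be the image of $\hat\xi$. Then $S$ has the required bound, and for every $\xi_0$,
\[\langle z(T),\xi_0\rangle=\langle z_0,\xi(T)\rangle+\int_0^T\langle S(T-t),\xi(t)\rangle\,dt=0.\]

\smallskip\noindent(2) We use the Carleman estimate of \cite[Proposition 3.1]{Guz}, in the form given in \cite[Theorem 3.3]{BDMM}, with no lower order terms. It provides a positive function $\alpha\in C([0,1])$ and a constant $C$ such that the following holds. If $T\le1$, $\sigma\ge CT^7$ and $\ell(t)=\sigma t^{-4}(T-t)^{-4}$, then
\[\sum_{j=0}^2\iint_{Q_T}e^{-2\ell\alpha}\ell^{7-2j}|\partial_x^j\xi|^2\le C\iint_{Q_T}e^{-2\ell\alpha}|\xi_t-\xi_{xxxx}|^2+C\int_0^T\!\!\int_\omega e^{-2\ell\alpha}\ell^7\xi^2\]
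for all $\xi\in L^2H^4\cap H^1L^2$ with $\xi_x=\xi_{xxx}=0$ at $x=0,1$.

The adjoint equation is $\xi_t-\xi_{xxxx}=-a\xi_{xx}-(\bar u\xi)_x$. Take $\sigma=C_3T^8(1/T+a^{2/3})$ with $C_3$ large. Then $\ell^3\ge C_3^3a^2$, and the first term on the right is absorbed. Moreover, the energy estimate gives $\|\xi(0)\|\le C\|\xi(t)\|$ with $C$ independent of $a$. Restricting the left-hand side to $T/4<t<3T/4$, we obtain
\[\|\xi(0)\|^2\le e^{C(1/T+a^{2/3})}\int_0^T\!\!\int_\omega\xi^2.\]
The claim follows by duality. \qed

\end{document}
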